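# Limits of Sparse Recovery by a Smoothing Gradient Method for $\ell_p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothing methods for minimizing $\|x\|_p^p$, $0<p<1$, subject to $Ax=b$ often find the sparsest solution in experiments. We study when this can be proved for a projected gradient method with a Huber-type smoothing function. The method starts at the least norm solution, uses step sizes bounded by the reciprocal Lipschitz constant, and reduces the smoothing parameter when a relative stationarity test holds. Let $\kappa$ be the condition number of $AA^T$. For every $k$ and every large $K$, we construct a matrix with $\kappa\le K$ whose restricted isometry constant, at an order proportional to $kK$, is below any prescribed level. For this matrix the method misses every nonzero entry of a $k$-sparse solution. Hence no bound on restricted isometry constants alone guarantees recovery, even for $k=1$. The example also applies to reweighted least squares inner iterations. Conversely, restricted isometry of an order proportional to $k\kappa^{3/2}$ suffices for the gradient method to recover every $k$-sparse vector from exact data. In particular, for fixed $p$ and fixed algorithm parameters, $O(k\log(en/k))$ Gaussian measurements suffice in dimension $n$, provided their number is at most $n/2$.

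**Keywords** smoothing methods · non-Lipschitz optimization · sparse recovery · restricted isometry · lower bounds

## 1 Introduction

Let $A\in R^{m\times n}$ have full row rank, let $b\ne0$ and let $0<p<1$. Our subject is the non-Lipschitz problem

$$\min\ \|x\|_p^p\qquad\text{s.t.}\quad Ax=b, \tag{1}$$

where $b=Ax^*$ and $x^*$ is $k$-sparse, that is, has at most $k$ nonzero entries. We write $\|\cdot\|$ for the Euclidean and spectral norms. The restricted isometry constant $\delta_s(A)$ is the least $\delta\ge0$ such that

$$(1-\delta)\|u\|^2\le\|Au\|^2\le(1+\delta)\|u\|^2\qquad\text{for all $s$-sparse }u.$$

If $\delta_{2k}(A)\le0.4$, then $x^*$ is the unique solution of (1), and also of the convex problem with $p=1$ [9]. We put

$$\kappa(A)=\lambda_{\max}(AA^T)/\lambda_{\min}(AA^T).$$

Problem (1) is one of the regularized problems in Chen's study of smoothing methods [6, Section 2.1]. For unconstrained problems with this penalty, the guarantee given there is stationarity of accumulation points [6, Corollary 2]. The experiment in [6, Example 4] suggests more. A smoothing algorithm, started with a large smoothing parameter, selects fewer variables than the Lasso and has a smaller prediction error. Strong empirical recovery results for (1) are reported in [3,4]. Stationarity cannot explain these, because every basic solution of $Ax=b$ is a local minimizer of (1). We ask whether the guarantee can be improved to recovery of $x^*$ under restricted isometry.

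Reweighted least squares has global recovery guarantees for $p=1$ and local ones for $p<1$ [7,12,15]. A failure for $p=1$, with a null space constant close to one, is given in [1]. Global results are also available for penalties of sufficiently small nonconvexity [5], and for thresholding algorithms that decrease the regularization weight and use no smoothing [11]. In the examples of [17], the global $\ell_p$ minimizer is the wrong vector. In ours, the global minimizer is correct and the algorithm fails.

The closest positive result we know is that of Mohimani et al. [13] for a smoothed $\ell_0$ method. It needs restricted isometry of an order proportional to $k\|A\|^2$. For unit columns $\|A\|^2\ge n/m$, so this forces $m$ to be at least of order $\sqrt{kn}$.

For the method specified in section 2, with $p$ and the algorithm parameters fixed, we prove two results.

(i) A restricted isometry hypothesis that guarantees recovery for all matrices with $\kappa(A)\le K$ must, for large $K$, have order at least proportional to $kK$. This holds however small the required isometry constant is, although the proportionality factor depends on it (Theorem 1).

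(ii) An order proportional to $kK^{3/2}$ is sufficient (Theorem 2). This gives recovery from $O(k\log(en/k))$ Gaussian measurements (Corollary 1).

To our knowledge, (i) is the first failure example for $\ell_p$ smoothing under arbitrarily strong restricted isometry, and (ii) is the first global guarantee for it at the sampling rate of $\ell_1$ minimization. The dependence on $k$ is sharp. We do not determine the best exponent of $K$, which lies in $[1,3/2]$.

Section 2 describes the smoothing function and the algorithm. Section 3 constructs the example, and section 4 proves the recovery theorem.

## 2 Smoothing function and algorithm

We use the smoothing function of $|a|^p/p$ due to Hintermüller and Wu [10], which appears in [6, Remark 2]:

$$\phi(a,\mu)=\begin{cases}\frac12\mu^{p-2}a^2&\text{if }|a|\le\mu\\[2pt] \frac1p|a|^p-(\frac1p-\frac12)\mu^p&\text{if }|a|>\mu,\end{cases}\qquad \tilde f(x,\mu)=\sum_{i=1}^n\phi(x_i,\mu).$$

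The gradient of $\tilde f(\cdot,\mu)$ has Lipschitz constant $\mu^{p-2}$. We normalize by setting $\psi_\mu=\mu^{2-p}\phi(\cdot,\mu)$ and $\Psi_\mu(x)=\sum_i\psi_\mu(x_i)$. Define

$$w_\mu(a)=\big(\max\{1,|a|/\mu\}\big)^{p-2},\qquad \chi_\mu(a)=\psi_\mu'(a)=w_\mu(a)a,\qquad \eta_\mu(a)=a-\chi_\mu(a).$$

These functions act on vectors componentwise. The weight $w_\mu(a)$ is nonincreasing in $|a|$ and nondecreasing in $\mu$. The function $\chi_\mu$ is 1-Lipschitz and $|\chi_\mu(a)|\le\min\{|a|,\mu\}$. The function $\eta_\mu$ is the $p$-shrinkage map of [18]. It is nondecreasing, 2-Lipschitz, and zero on $[-\mu,\mu]$.

**Lemma 1** *For all $a,a'\in R$,*

$$\psi_\mu(a')\le\psi_\mu(a)+\tfrac12w_\mu(a)(a'^2-a^2), \tag{2}$$

$$\psi_\mu(a)-\psi_\mu(a')\le\tfrac1p|\chi_\mu(a)|\,(|a|-|a'|)_+. \tag{3}$$

*Proof* Inequality (2) is the usual majorization for reweighted least squares. It holds because $\tau\mapsto\psi_\mu(\sqrt\tau)$ has the nonincreasing derivative $w_\mu(\sqrt\tau)/2$.

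For (3) we may assume $0\le a'<a$. Since $\tau^{1-p}\chi_\mu(\tau)$ is nondecreasing for $\tau>0$,

$$\int_{a'}^a\chi_\mu(\tau)\,d\tau\le\tfrac1p\,a\chi_\mu(a)\big(1-(a'/a)^p\big)\le\tfrac1p\chi_\mu(a)(a-a').\qquad\square$$

Let $P=A^T(AA^T)^{-1}A$ and $\Pi=I-P$. For a pair $(x,\mu)$ we always write

$$v=\chi_\mu(x),\qquad z=\eta_\mu(x),\qquad g=\Pi v,\qquad d=Pv.$$

Thus $g=\mu^{2-p}\Pi\nabla_x\tilde f(x,\mu)$. A superscript $t$ refers to the pair $(x^t,\mu_t)$.

**Smoothing gradient method**

Step 1. Fix $\sigma\in(0,1)$, $\gamma\in(0,1/6]$, and numbers $\nu_t\in(0,1]$ with $\inf_t\nu_t>0$. Put $x^0=A^T(AA^T)^{-1}b$ and take $\mu_0\ge\|x^0\|_\infty$. For $t=0,1,\ldots$, perform Step 2 or Step 3.

Step 2 (reduction). If

$$\|g^t\|\le\frac{\gamma}{\|A\|}\|v^t\|, \tag{4}$$

put $x^{t+1}=x^t$ and $\mu_{t+1}=\sigma\mu_t$.

Step 3 (inner step). If (4) fails, put $x^{t+1}=x^t-\nu_tg^t$ and $\mu_{t+1}=\mu_t$.

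This is a projected form of the method in [6, Section 5], with two changes. Bounded step sizes replace the Armijo search, and the test (4) is invariant under scaling of $b$. Our lower bound also covers the absolute test of [6], which here reads

$$\|\Pi\nabla_x\tilde f(x^t,\mu_t)\|<\gamma'\mu_t, \tag{5}$$

and the reweighted least squares step

$$x^{t+1}=\arg\min\Big\{\sum_iw_{\mu_t}(x_i^t)\,x_i^2\ \Big|\ Ax=b\Big\}. \tag{6}$$

**Lemma 2** *Each inner step satisfies*

$$\Psi_{\mu_t}(x^{t+1})\le\Psi_{\mu_t}(x^t)-\tfrac12\nu_t\|g^t\|^2. \tag{7}$$

*The same is true of step (6). With either test and either kind of step, $\mu_t\to0$.*

*Proof* The right side of (2) equals $\psi_\mu(a)+\chi_\mu(a)(a'-a)+\frac12w_\mu(a)(a'-a)^2$. Summing over the coordinates and using $w_\mu\le1$ and $v^Tg=\|g\|^2$ gives (7). Step (6) minimizes the same majorant over the feasible set, so it also satisfies (7).

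Suppose that $\mu_t$ is eventually constant. By (7), $g^t\to0$ and the iterates stay in a compact set of feasible points. Since $b\ne0$, the norm of $v$ is bounded away from zero on this set. Hence the test eventually holds, a contradiction. $\square$

We will use the following estimates [8, Theorem II.13]. Let $\Gamma$ be an $n_1\times n_2$ matrix with independent standard normal entries, where $n_1\ge n_2$. For $\tau>0$, each of the singular value inequalities

$$s_{\max}(\Gamma)\le\sqrt{n_1}+\sqrt{n_2}+\tau,\qquad s_{\min}(\Gamma)\ge\sqrt{n_1}-\sqrt{n_2}-\tau \tag{8}$$

fails with probability at most $e^{-\tau^2/2}$.

## 3 A lower bound

**Theorem 1** *Let $\sigma,\delta\in(0,1)$. There are $c,K_0>0$, depending only on $\sigma$ and $\delta$, with the following property. For every $p\in(0,1)$, every integer $k\ge1$ and every $K\ge K_0$, there exist a matrix $A$ of full row rank, a $k$-sparse vector $x^*$ and a vector $\bar x$, with $A\bar x=Ax^*=b\neq0$, such that:*

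*(i) $\kappa(A)\le K$, and $\delta_s(A)\le\delta$ for an integer $s\ge\max\{2k,ckK\}$.*

*(ii) The vector $\bar x$ is a strict local minimizer of (1), its support is disjoint from that of $x^*$, and $\|\bar x\|_p^p\ge(cK)^{1-p/2}\|x^*\|_p^p$.*

*(iii) For all $\gamma,\mu_0,\nu_t$ allowed in Step 1, the smoothing gradient method converges to $\bar x$. This remains true if some or all inner steps are replaced by (6).*

*(iv) Given $\gamma'>0$, statement (iii) holds with the test (5) in place of (4), after $x^*$, $\bar x$ and $b$ are multiplied by a sufficiently small positive number.*

The wrong variables will be arranged along parallel paths. A variable on a path can exceed $\mu$ only after its predecessor has become large, and large variables have a very small penalty derivative. Each path therefore exerts a total force of order $\mu$ on the correct variables, however long it is. This force will be too weak to lift them above $\mu$.

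### 3.1 The matrix

We denote by $\mathbf 1_q$ the vector of ones in $R^q$, and omit the subscript when it is clear. For a matrix, a subscript set selects rows.

**Lemma 3** *For each $\delta\in(0,1)$ there is $c_1\in(0,1)$ with the following property. Whenever $1\le k\le c_1q$, there is $U\in R^{q\times k}$ with orthonormal columns such that*

$$U\mathbf 1_k=\sqrt{k/q}\;\mathbf 1_q,\qquad \|U_I\|\le\delta/2\quad\text{for all }|I|\le c_1q.$$

*Proof* It suffices to find a $k$-dimensional subspace $V$ containing $\mathbf 1$ such that $\|u_I\|\le\frac\delta2\|u\|$ for all $u\in V$ and $|I|=\lfloor c_1q\rfloor$. A suitable orthonormal basis of $V$ then gives $U$. For multiples of $\mathbf 1$ we have $\|u_I\|\le\sqrt{c_1}\|u\|$, which settles the case $k=1$.

For $k\ge2$, let $\Gamma=(I-\mathbf 1\mathbf 1^T/q)\Gamma_0$, where $\Gamma_0$ is a $q\times(k-1)$ standard normal matrix. By rotation invariance, $\Gamma$ has the singular values of a $(q-1)\times(k-1)$ standard normal matrix. Likewise, $\|\Gamma_I\|$ is stochastically dominated by the norm of an $|I|\times(k-1)$ standard normal matrix. Apply (8) with $\tau=\delta\sqrt q/4$. Outside an event of probability at most $2(e/c_1)^{c_1q}e^{-\delta^2q/32}$, all sets $I$ satisfy

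$$\frac{\|\Gamma_I\|}{s_{\min}(\Gamma)}\le\frac{2\sqrt{c_1}+\delta/4}{\sqrt{1-1/q}-\sqrt{c_1}-\delta/4}.$$

Note that $q\ge1/c_1$. For small $c_1$, the exceptional probability is less than one and the right side is at most $\delta/2-\sqrt{c_1}$. Take $V$ to be the orthogonal sum of the span of $\mathbf 1$ and the range of $\Gamma$. $\square$

Put

$$J=\lfloor\sqrt K/2\rfloor,\qquad q=k\lfloor\sigma^2J/16\rfloor,\qquad M=qJ,\qquad s=\lfloor c_1q\rfloor J.$$

Choose $K_0$ so that $\lfloor\sigma^2J/16\rfloor\ge1/c_1$ for $K\ge K_0$. Then Lemma 3 applies, and with $c=c_1\sigma^2/1024$,

$$M\ge s\ge\max\{2k,ckK\},\qquad\sqrt{q/(kJ)}\le\sigma/4. \tag{9}$$

Fix an integer $\rho\ge2(2J)^{1/(1-p)}$ and put $\varepsilon=1/\rho\le1/8$.

Let $L$ be the $J\times J$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\ldots,2,1)$. Matrices of this kind are familiar from lower bounds in convex optimization [14]. We have

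$$L\mathbf 1=e_1,\qquad (L^{-1})_{ij}=\min\{i,j\},\qquad \|L\|\le4,\qquad J^2/3\le\|L^{-1}\|\le J^2. \tag{10}$$

The last two bounds follow from the Rayleigh quotient of $L^{-1}$ at $\mathbf 1$ and from its trace.

The matrix $Q=U\otimes\mathbf 1_J/\sqrt J\in R^{M\times k}$ has orthonormal columns. For $m>M$, define the positive semidefinite matrix

$$H=\mathrm{diag}\big(I_q\otimes L^{-1}-\varepsilon(I_M+QQ^T),\ I_{m-M}\big).$$

For orthogonal $m\times m$ matrices $O_1,\ldots,O_\rho$, set

$$A=\left[\ \begin{pmatrix}Q\\0\end{pmatrix}\quad\begin{pmatrix}I_M\\0\end{pmatrix}\quad H^{1/2}O_1\ \cdots\ H^{1/2}O_\rho\ \right].$$

Let $S$ index the first $k$ columns and $D$ the next $M$. We call the other columns auxiliary. By construction $AA^T=\rho\,\mathrm{diag}(I_q\otimes L^{-1},I_{m-M})$, so

$$\kappa(A)\le4J^2\le K,\qquad\|A\|^2\ge\rho J^2/3. \tag{11}$$

We now choose $m$ and the $O_l$. For independent Haar distributed matrices, each entry of $O_l$, and of $O_l^TO_{l'}$ with $l\ne l'$, exceeds $\omega\in(0,1)$ in absolute value with probability at most $2e^{-m\omega^2/2}$. For large $m$, all these entries can therefore be made at most $\omega$ in absolute value.

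The matrix $H$ differs from the identity only in an $M\times M$ block that does not depend on $m$. Taking $\omega$ small enough, we obtain two properties.

– Every entry of $A^TA-I$ that involves an auxiliary column has absolute value at most $\delta/(2s)$.

– The first $M$ entries of every auxiliary column have absolute value at most $\sigma/(4q)$.

**Lemma 4** *The matrix $A$ satisfies $\delta_s(A)\le\delta$.*

*Proof* Consider an $s\times s$ principal submatrix of $A^TA-I$. The entries involving auxiliary columns form a matrix of norm at most $\delta/2$. The remaining entries form a matrix of norm at most $\|Q_I\|$, for some $I$ with $|I|\le s$.

Let $\theta_l\in[0,1]$ be the fraction of the $l$th block of $J$ rows that belongs to $I$. Then $\sum_l\theta_l\le\lfloor c_1q\rfloor$. For a unit vector $u$,

$$\|Q_Iu\|^2=\sum_{l=1}^q\theta_l(Uu)_l^2.$$

This is at most the sum of the $\lfloor c_1q\rfloor$ largest numbers $(Uu)_l^2$, which is at most $\delta^2/4$ by Lemma 3. $\square$

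For $\zeta\in R^J$ write $E\zeta=(\mathbf 1_q\otimes\zeta,0)\in R^m$. The construction and (9) give

$$AA^TE\zeta=\rho EL^{-1}\zeta,\qquad (A^TE\zeta)_D=\mathbf 1_q\otimes\zeta, \tag{12}$$

$$(A^TE\zeta)_S=\sqrt{\frac q{kJ}}\,(\mathbf 1^T\zeta)\,\mathbf 1_k,\qquad |(A^TE\zeta)_i|\le\frac\sigma4\|\zeta\|_1\quad(i\notin D). \tag{13}$$

Fix $\xi>0$. Let $x^*$ equal $\xi\sqrt{M/k}$ on $S$ and zero elsewhere. Let $\bar x$ equal $\xi$ on $D$ and zero elsewhere. Then $Ax^*=A\bar x=\xi E\mathbf 1=:b$.

### 3.2 The iterates

Inequalities between vectors are componentwise.

**Definition 1** A pair $(x,\mu)$ with $Ax=b$ is *trapped* if there are $y,\bar\zeta\in R^J_+$ such that, with $\zeta=\varepsilon(\xi e_1-L\eta_\mu(y))$,

(a) $x_D=\mathbf 1_q\otimes y$, and $x_i=(A^TE\bar\zeta)_i$ for $i\notin D$;

(b) $\chi_\mu(y)\le\zeta$;

(c) $\|\zeta\|_1\le4\mu/\sigma$ and $\|\bar\zeta\|_1\le4\mu/\sigma$.

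Condition (b) is equivalent to

$$y\le F_\mu(y):=(I-\varepsilon L)\eta_\mu(y)+\varepsilon\xi e_1.$$

The entries of $I-\varepsilon L$ are nonnegative. Hence $F_\mu$ preserves order, and its values on $R^J_+$ do not decrease when $\mu$ decreases. This lets us use the classical method of monotone iteration from a subsolution. Under (b) we have $\zeta\ge0$, so

$$\|\zeta\|_1=\mathbf 1^T\zeta=\varepsilon(\xi-\eta_\mu(y_1)). \tag{14}$$

**Lemma 5** *For a trapped pair,*

$$|x_i|\le\mu\quad(i\notin D),\qquad d=A^TE\zeta,\qquad\|\chi_\mu(y)\|_1\le2\mu.$$

*Proof* The first assertion follows from (a), (c) and (13). It implies $Az=E\eta_\mu(y)$. By (12),

$$d=P(x-z)=A^T(AA^T)^{-1}E(\xi\mathbf 1-\eta_\mu(y))=A^TE\zeta.$$

For $j<J$, summing the rows of $L$ with index greater than $j$ gives

$$\sum_{i>j}\chi_\mu(y_i)\le\sum_{i>j}\zeta_i=\varepsilon\big(\eta_\mu(y_j)-\eta_\mu(y_{j+1})\big)\le\varepsilon y_j.$$

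Let $j$ be the first index with $y_j\le\rho\mu/2$. The indices before $j$ contribute at most $J(\rho/2)^{p-1}\mu\le\mu/2$ to $\|\chi_\mu(y)\|_1$. The index $j$ contributes at most $\mu$, and the later indices at most $\varepsilon y_j\le\mu/2$. If no such $j$ exists, the first estimate covers all indices. $\square$

**Lemma 6** *An inner step, or a step (6), takes a trapped pair to a trapped pair.*

*Proof* An inner step is $x^+=x-\nu v+\nu d$. By Lemma 5, it satisfies (a) with

$$y^+=(1-\nu)y+\nu F_\mu(y),\qquad\bar\zeta^+=(1-\nu)\bar\zeta+\nu\zeta.$$

We have $y\le y^+\le F_\mu(y)\le F_\mu(y^+)$, which gives (b). Condition (c) follows from (14) and convexity of the norm.

For step (6), let $W=\mathrm{diag}(w_\mu(y))$ and $N=(I-\varepsilon L)(I-W)$. The matrix $N$ is entrywise nonnegative and $\|N\|<1$. Define

$$y^+=\varepsilon\xi(I-N)^{-1}e_1,\qquad\hat z=(I-W)y^+,\qquad\bar\zeta^+=Wy^+.$$

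Since $F_\mu(y)=Ny+\varepsilon\xi e_1$, we have $y^+-y=(I-N)^{-1}(F_\mu(y)-y)\ge0$. Consequently

$$\eta_\mu(y)\le\hat z\le\eta_\mu(y^+),\qquad 0\le\bar\zeta^+=y^+-\hat z=\varepsilon L(\xi\mathbf 1-\hat z).$$

Define $x^+$ from $y^+$ and $\bar\zeta^+$ by (a). By (12), $Ax^+=E(\rho L^{-1}\bar\zeta^++\hat z)=b$. The weights outside $D$ equal one, so $\mathrm{diag}(w_\mu(x))\,x^+=A^TE\bar\zeta^+$. These are the optimality conditions of (6), and hence $x^+$ is its solution.

Finally, $y^+=(I-\varepsilon L)\hat z+\varepsilon\xi e_1\le F_\mu(y^+)$ gives (b). We have $\|\bar\zeta^+\|_1=\varepsilon(\xi-\hat z_1)\le\|\zeta\|_1$, which together with (14) gives (c). $\square$

**Lemma 7** *Let $(x,\mu)$ be trapped and put $r=\sqrt{J/q}\,\|g\|$. If (4) holds, then $r\le\mu$. If $r\le\mu$, then $(x,\sigma\mu)$ is trapped.*

*Proof* By Lemma 5, (12) and (13),

$$g_D=\mathbf 1_q\otimes(\chi_\mu(y)-\zeta),\qquad g_S=\sqrt{\frac q{kJ}}\,\big(\|\bar\zeta\|_1-\|\zeta\|_1\big)\mathbf 1_k.$$

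The Cauchy–Schwarz inequality and Lemma 5 give

$$\|\zeta\|_1\le2\mu+r,\qquad\|\bar\zeta\|_1\le\|\zeta\|_1+r. \tag{15}$$

Suppose that (4) holds. Since $\|v\|^2=\|g\|^2+\|d\|^2$, $\gamma\le1/6$ and $\|A\|\ge1$, we have $\|g\|^2\le\|d\|^2/(35\|A\|^2)$. By (10) and (12),

$$\|d\|^2=\rho q\,\zeta^TL^{-1}\zeta\le\rho qJ\|\zeta\|_1^2.$$

With (11), this gives $r^2\le\frac3{35}\|\zeta\|_1^2$. Thus $3r\le\|\zeta\|_1\le2\mu+r$, and $r\le\mu$.

Now suppose that $r\le\mu$. By (15), both $\|\zeta\|_1$ and $\|\bar\zeta\|_1$ are at most $4\mu=4(\sigma\mu)/\sigma$. Replacing $\mu$ by $\sigma\mu$ preserves (a) and (b), and by (14) it does not increase $\|\zeta\|_1$. $\square$

*Proof of Theorem 1* Statement (i) follows from (9), (11) and Lemma 4.

For (ii), the ratio of the objective values is $(M/k)^{1-p/2}\ge(cK)^{1-p/2}$. If $Ah=0$, then $\|h_D\|\le\|A\|\,\|h_{D^c}\|$. For small nonzero $h$ in the null space, therefore,

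$$\|\bar x+h\|_p^p-\|\bar x\|_p^p\ge\|h_{D^c}\|_p^p-O(\|h_{D^c}\|)>0.$$

The starting point is $x^0=A^TE(\varepsilon\xi e_1)$, and $\|x^0\|_\infty=\varepsilon\xi$. The pair $(x^0,\mu_0)$ is trapped, with $y=\bar\zeta=\zeta=\varepsilon\xi e_1$. By Lemmas 6 and 7, all later pairs are trapped. Lemmas 2 and 5 give $|x_i^t|\le\mu_t\to0$ for $i\notin D$. Feasibility then forces $x^t\to\bar x$, which proves (iii).

For (iv), choose $\xi$ with $\sqrt J\gamma'\xi^{2-p}\le1$. While $\mu_t\ge\varepsilon\xi$, we have $x^t=x^0$ and $g^t=0$. Afterwards, (5) implies $r\le\sqrt J\gamma'\mu_t^{3-p}\le\mu_t$. So Lemma 7 applies at every reduction, and the same argument works. $\square$

**Remark 1** Given any $k$, any order $s_0\ge2k$ and any $\delta\in(0,0.4]$, a large $K$ produces a failure with $\delta_{s_0}(A)\le\delta$. On the same data, $\ell_1$ minimization recovers $x^*$. Solving the smooth subproblems more accurately by these steps does not help, since Lemma 6 allows any number of further steps before each reduction.

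## 4 Exact recovery

The next theorem shows that, under restricted isometry, the method can fail only if the order is too small relative to $k$ and the condition number. Put

$$C_0=\frac1{1-\sigma^2}+\frac1{1-\sigma^{2-2p}}+\frac{12}{1-\sigma},\qquad C=\frac{1231\,C_0}{\sigma^2p^2}.$$

We have not tried to optimize these constants.

**Theorem 2** *Suppose that $\delta_s(A)\le1/2$ for an integer $s\ge Ck\,\kappa(A)^{3/2}/\gamma$. Let $x^*\ne0$ be $k$-sparse and $b=Ax^*$. Then the smoothing gradient method, with the test (4) and the inner steps of Step 3, converges to $x^*$. Moreover,*

$$\|x^t-x^*\|\le\frac{73}{\sigma p}\sqrt k\,\|A\|^2\mu_t\qquad\text{for all }t.$$

Call an index *active* at $(x,\mu)$ if $|x_i|>\mu$. We allow wrong indices to become active, and bound their total number by the decrease of the objective over all scales. This idea comes from Zhang's analysis of orthogonal matching pursuit [19], where restricted condition numbers also govern the bounds; see [16] for lower bounds in that setting. Here an index can become active with almost no immediate decrease. We therefore count activations through the variation of $d^t$.

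Let $S$ be the support of $x^*$, write $\kappa=\kappa(A)$, and set

$$\alpha=\frac1{2\|A\|^2},\qquad\beta=\frac3{2\lambda_{\min}(AA^T)}=3\kappa\alpha.$$

For $s$-sparse $u$,

$$\alpha\|u\|^2\le\|Pu\|^2\le\beta\|u\|^2. \tag{16}$$

In particular $\alpha\le1$. For $|T|\le s$ we deduce

$$\|(Pu)_T\|\le\sqrt\beta\,\|Pu\|\quad(u\in R^n),\qquad\alpha\|h\|^2\le\|h_{T^c}\|^2\quad(Ah=0). \tag{17}$$

The first inequality is dual to the upper bound in (16). For the second, extend $h_T$ by zeros and note that

$$\|h_T\|^2=h^T\Pi h_T\le\sqrt{1-\alpha}\,\|h\|\,\|h_T\|.$$

### 4.1 Estimates for a fixed smoothing parameter

Define

$$B(\mu)=\frac1\alpha\|\chi_\mu(x^*)\|^2+\mu\sum_{i:\ |x_i^*|\le12\mu/\alpha}|x_i^*|.$$

This function is nondecreasing. With $\hat\mu_j=\sigma^j\mu_0$, it satisfies

$$B(\mu)\le\frac{13k\mu^2}\alpha,\qquad\sum_{j\ge0}\frac{B(\hat\mu_j)}{\hat\mu_j^2}\le\frac{C_0k}\alpha. \tag{18}$$

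To see this, fix $i\in S$ and put $u_j=|x_i^*|/\hat\mu_j$. The contribution of $i$ to the $j$th term is $\alpha^{-1}\min\{u_j^2,u_j^{2p-2}\}$, plus $u_j$ if $u_j\le12/\alpha$. Summing three geometric series gives $C_0/\alpha$. Here $p<1$ is essential.

**Lemma 8** *Let $Ax=b$, and suppose that $T=S\cup\{i\mid|x_i|>\mu\}$ has at most $s$ elements.*

*(i) We have*

$$\Psi_\mu(x)-\Psi_\mu(x^*)\ge\frac\alpha4\|x-x^*\|^2-\frac{B(\mu)}{p^2}.$$

*(ii) If (4) holds at $(x,\mu)$, then*

$$\|v\|^2\le48B(\mu),\qquad\Psi_{\sigma\mu}(x)-\Psi_{\sigma\mu}(x^*)\le\frac{24}pB(\mu).$$

*Proof* Let $h=x-x^*$. Outside $T$ we have $v_i=x_i=h_i$.

(i) By (3) and (17),

$$\Psi_\mu(x)-\Psi_\mu(x^*)\ge\frac12\|h_{T^c}\|^2-\frac1p\sum_{i\in S}|\chi_\mu(x_i^*)||h_i|\ge\frac\alpha2\|h\|^2-\frac1p\sqrt{\alpha B(\mu)}\,\|h\|.$$

The assertion follows from Young's inequality.

(ii) Put $Y=\sum_i(v_ih_i)_+$. By (17), $Y\ge\alpha\|h\|^2$. Let $r_i=v_i^2$ if $|x_i|\le2|x_i^*|$, and $r_i=0$ otherwise. Put $r=\sum_ir_i$, and note that $r_i=0$ outside $S$. If $|x_i|>2|x_i^*|$, then $v_ih_i\ge|v_ix_i|/2\ge v_i^2/2$. Hence

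$$\|v\|^2\le2Y+r. \tag{19}$$

Since $\gamma/\|A\|\le\sqrt\alpha/4$, the test gives

$$v^Th=g^Th\le\tfrac14\sqrt{Y(2Y+r)}\le\tfrac12Y+\tfrac14r.$$

Outside $S$ we have $v_ih_i\ge0$. It follows that $2Y\le4\sum_{i\in S}(-v_ih_i)_++r$. Using $Y\ge\alpha\|h\|^2$ once more,

$$Y+r\le\sum_{i\in S}Z_i,\qquad Z_i:=4(-v_ih_i)_++2r_i-\alpha h_i^2.$$

Fix $i\in S$ and let $a=|x_i^*|$. There are three cases.

– If $a\le12\mu/\alpha$, use $-v_ih_i\le v_ix_i^*\le\mu a$ and $r_i\le2\mu a$. These give $Z_i\le8\mu a$.

– If $a>12\mu/\alpha$ and $|h_i|\ge a/2$, then $|h_i|\ge6\mu/\alpha\ge\mu$. Hence $Z_i\le6\mu|h_i|-\alpha h_i^2\le0$.

– If $a>12\mu/\alpha$ and $|h_i|<a/2$, then $|x_i|>a/2>\mu$, so $|v_i|\le2\chi_\mu(a)$. Hence $Z_i\le4v_i^2/\alpha+2v_i^2\le24\chi_\mu(a)^2/\alpha$.

Thus $Y+r\le24B(\mu)$, and (19) gives the first assertion.

If $|x_i|>|x_i^*|$, then $h_i$ and $v_i$ have the same sign. Since $|\chi_{\sigma\mu}|\le|\chi_\mu|$, inequality (3) yields

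$$\psi_{\sigma\mu}(x_i)-\psi_{\sigma\mu}(x_i^*)\le(v_ih_i)_+/p$$

for every $i$. Summation gives the second assertion. $\square$

### 4.2 Counting active indices

*Proof of Theorem 2* Stage $j$ consists of the times $t$ with $\mu_t=\hat\mu_j$. Let $t_j$ be its first time. Since $g^0=0$, stage 0 consists of $t=0$ alone. For $j\ge1$ put $B_j=B(\hat\mu_{j-1})$.

Let $T_t$ be the union of $S$ and all indices that have been active up to time $t$. Then $T_0=S$.

Suppose that $|T_\tau|\le s$. For each $j\ge1$ with $t_j-1\le\tau$, Lemma 8(ii) applies at time $t_j-1$ and gives

$$\|v^{t_j}\|^2\le\|v^{t_j-1}\|^2\le48B_j. \tag{20}$$

For each time $t\le\tau$ in stage $j$, both parts of Lemma 8 and (7) give

$$\frac12\sum_{l=t_j}^{t-1}\nu_l\|g^l\|^2+\frac\alpha4\|x^t-x^*\|^2\le\frac{25B_j}{p^2}. \tag{21}$$

We claim that $|T_{\tau+1}|\le s$. Otherwise, choose $G\subseteq T_{\tau+1}\setminus S$ with $|G|=s-k$. Let $G_j'$ contain the indices of $G$ that first become active at the reduction opening stage $j$. Let $G_j''$ contain those that first become active through an inner step of stage $j$. These sets partition $G$, and we estimate the nonempty ones.

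If $i\in G_j'$, then $|v_i^{t_j-1}|=|x_i^{t_j-1}|>\hat\mu_j$. At time $t_j-1$, (4) and (17) give

$$\|v_G\|\le\|d_G\|+\|g\|\le2\sqrt\beta\,\|v\|.$$

By (20),

$$|G_j'|\,\hat\mu_j^2\le192\beta B_j. \tag{22}$$

If $i\in G_j''$ becomes active through the step at time $u$, then $|x_i^u|\le\hat\mu_j$ and

$$x_i^{u+1}=(1-\nu_u)x_i^u+\nu_ud_i^u.$$

Hence $|d_i^u|>\hat\mu_j$. Let $t\le\tau$ be the latest such time for the indices of $G_j''$. For each $i$, telescope $(d_i^l)^2$ from $l=t_j$ to $l=u$. Summing over $i$ and using the Cauchy–Schwarz inequality, we get

$$|G_j''|\,\hat\mu_j^2\le\|d_G^{t_j}\|^2+\sum_{l=t_j}^{t-1}\|(d^{l+1}-d^l)_G\|\,\|(d^{l+1}+d^l)_G\|. \tag{23}$$

Feasibility gives $d^{l+1}-d^l=-P(z^{l+1}-z^l)$. The vector $z^{l+1}-z^l$ is supported in $T_\tau$. By (16), (17) and the Lipschitz bound for $\eta_\mu$,

$$\|(d^{l+1}-d^l)_G\|\le\beta\|z^{l+1}-z^l\|\le2\beta\nu_l\|g^l\|.$$

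Also $\|v^{l+1}-v^l\|\le\|g^l\|\le\|v^l\|$, and (4) fails at time $l$. Therefore

$$\|(d^{l+1}+d^l)_G\|\le3\sqrt\beta\,\|v^l\|\le\frac{3\sqrt\beta\,\|A\|}\gamma\|g^l\|=\frac{3\sqrt{3\kappa/2}}\gamma\|g^l\|.$$

Substituting these bounds, (20) and (21) into (23) gives

$$|G_j''|\,\hat\mu_j^2\le48\beta B_j+\frac{368\,\beta\sqrt\kappa}{\gamma p^2}B_j.$$

Add (22), use $\gamma\le1/6$, and sum over $j$ by means of (18). We obtain

$$s-k\le\frac{410\,\beta\sqrt\kappa}{\gamma p^2}\sum_{j\ge1}\frac{B_j}{\hat\mu_j^2}\le\frac{1230\,C_0}{\gamma\sigma^2p^2}\,k\kappa^{3/2}.$$

This contradicts the hypothesis on $s$ and proves the claim.

By induction, (21) holds for all $t\ge1$. With (18), it gives

$$\|x^t-x^*\|^2\le\frac{1300\,k\mu_t^2}{\alpha^2\sigma^2p^2}.$$

This implies the stated bound, which also holds at $t=0$ because $x^0=x^1$. Convergence follows from Lemma 2. $\square$

**Corollary 1** *There are $C'=C'(p,\sigma,\gamma)$ and an absolute constant $c'>0$ with the following property. Let $A$ have independent normal entries of mean zero and variance $1/m$, where*

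$$C'k\log(en/k)\le m\le n/2,\qquad 1\le k\le n.$$

*With probability at least $1-4e^{-c'm}$, the smoothing gradient method recovers every nonzero $k$-sparse $x^*$ from $b=Ax^*$.*

*Proof* Apply (8) to $\sqrt m\,A^T$ with $\tau=\sqrt n/10$. Outside an event of probability at most $2e^{-n/200}$, its singular values lie in $[0.19\sqrt n,1.81\sqrt n]$, so $\kappa(A)\le100$.

By [2], there are absolute constants $C_1,c_2>0$ such that $\delta_s(A)\le1/2$ with probability at least $1-2e^{-c_2m}$ whenever $s\le n$ and $m\ge C_1s\log(en/s)$. Take $s=\lceil1000Ck/\gamma\rceil$, choose $C'$ accordingly, and apply Theorem 2. $\square$

**Remark 2** Both theorems use the fact that $\phi(\cdot,\mu)$ is exactly quadratic on $[-\mu,\mu]$. We have not proved them for other smoothing functions, for Armijo steps longer than $\mu^{2-p}$, or for the unconstrained $\ell_2$-$\ell_p$ model. Unlike Theorem 1, Theorem 2 does not cover the test (5) or the step (6). Whether $\kappa^{3/2}$ can be replaced by $\kappa$ in Theorem 2 remains open.

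## References

1. A. Aravkin, J.V. Burke and D. He, IRLS for sparse recovery revisited: examples of failure and a remedy, arXiv:1910.07095, 2019.
2. R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, Constr. Approx., 28(2008) 253-263.
3. R. Chartrand, Exact reconstruction of sparse signals via nonconvex minimization, IEEE Signal Process. Lett., 14(2007) 707-710.
4. R. Chartrand and W. Yin, Iteratively reweighted algorithms for compressive sensing, Proc. IEEE ICASSP, (2008) 3869-3872.
5. L. Chen and Y. Gu, The convergence guarantees of a non-convex approach for sparse recovery, IEEE Trans. Signal Process., 62(2014) 3754-3767.
6. X. Chen, Smoothing methods for nonsmooth, nonconvex minimization, Math. Program., 134(2012) 71-99.
7. I. Daubechies, R. DeVore, M. Fornasier and C.S. Güntürk, Iteratively reweighted least squares minimization for sparse recovery, Comm. Pure Appl. Math., 63(2010) 1-38.
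8. K.R. Davidson and S.J. Szarek, Local operator theory, random matrices and Banach spaces, Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, (2001) 317-366.
9. S. Foucart and M.-J. Lai, Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$, Appl. Comput. Harmon. Anal., 26(2009) 395-407.
10. M. Hintermüller and T. Wu, Nonconvex TV$^q$-models in image restoration: analysis and a trust-region regularization-based superlinearly convergent solver, SIAM J. Imaging Sci., 6(2013) 1385-1415.
11. Y. Hu, X. Hu and X. Yang, On convergence of iterative thresholding algorithms to approximate sparse solution for composite nonconvex optimization, Math. Program., 2025.
12. C. Kümmerle, C. Mayrink Verdun and D. Stöger, Iteratively reweighted least squares for basis pursuit with global linear convergence rate, Adv. Neural Inf. Process. Syst., 34(2021).
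13. H. Mohimani, M. Babaie-Zadeh, I. Gorodnitsky and C. Jutten, Sparse recovery using smoothed $\ell^0$ (SL0): convergence analysis, arXiv:1001.5073, 2010.
14. Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.
15. L. Peng, C. Kümmerle and R. Vidal, Global linear and local superlinear convergence of IRLS for non-smooth robust regression, Adv. Neural Inf. Process. Syst., 35(2022).
16. R. Somani, C. Gupta, P. Jain and P. Netrapalli, Support recovery for orthogonal matching pursuit: upper and lower bounds, Adv. Neural Inf. Process. Syst., 31(2018).
17. M. Wang, W. Xu and A. Tang, On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$, arXiv:1011.5936, 2010.
18. J. Woodworth and R. Chartrand, Compressed sensing recovery via nonconvex shrinkage penalties, Inverse Problems, 32(2016) 075004.
19. T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inform. Theory, 57(2011) 6215-6221.
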